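# The Price of a Vanishing Stability Margin for In-Context Learning of Vector Autoregressive Processes without Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can predict an autoregressive process in context by collecting second-order moments and approximating their ratio. We study what this approximation costs for stationary Gaussian VAR(1) prompts in dimension $d\ge2$, when the coefficient matrix is Gaussian, conditioned on spectral radius below $1-\nu$. At $\nu=0$, every finite network built from affine maps, products, softmax, and standard activations such as ReLU, GELU, and tanh has infinite population squared loss. Least squares has excess risk $(d^2+o(1))/N$ on the same prompts, of length $N$. We then fix $d$ and a sufficiently large $N$, and determine the size needed to come within a fixed tolerance of least squares as $\nu\to0$. It is $\nu^{-\Theta(1)}$ for a moment-computing attention head with random ReLU features, and $(\log\frac1\nu)^{\Theta(1)}$ when the hidden weights are free. It is $\Theta(\log\log\frac1\nu)$ for deep networks of ReLU and product gates, and constant once a single RMS normalization is added.

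## 1 Introduction

In-context learning (ICL) is the ability of a model with fixed weights to infer a task from its prompt. We consider prompts $x_1,\dots,x_N$ drawn from a stationary process $x_{t+1}=Ax_t+\xi_{t+1}$, with a new coefficient $A$ for each prompt. The learner must predict $x_{N+1}$.

Tseran and Imaizumi (2026) study the scalar case, with coefficients in $(-1+\nu,1-\nu)$. A fixed linear attention head computes the sample variance, the lag-one covariance, and the last token. A random-feature MLP then approximates the ordinary least squares (OLS) prediction, and the analysis replaces division by a polynomial. Their Section 6.2 and Appendix H propose an extension to VAR(1) processes, where $A$ has Gaussian entries and need only satisfy $\rho(A)<1$. They expect the scalar argument to carry over.

We show that this extension is false for the untruncated population loss. Trained attention, more heads, more layers, and softmax do not repair it. The obstruction first appears in dimension two, where a nearly unstable process can oscillate at an unknown frequency.

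**Contributions** Our results concern the Gaussian prior conditioned on $\rho(A)<1-\nu$.

- For $d\ge2$ and $\nu=0$, every normalization-free network, as defined in Section 3.3, has infinite loss. One RMS normalization restores the risk of OLS to first order in $1/N$ (Theorem 4.1).
- For fixed $d\ge2$ and fixed large $N$, we bound from both sides the size needed as $\nu\to0$ (Theorem 4.2). Freeing the hidden weights saves one exponential, and depth with products saves another.
- For $d=1$ and large $N$, one hidden ReLU layer with free weights suffices, at a width independent of $\nu$ (Proposition 5.1).

## 2 Related work

**ICL of AR processes** Sander et al. (2024) and Zheng et al. (2024) analyze noiseless sequences. The closest lower bound we know is due to Cole et al. (2025). They prove a finite error floor for a restricted single linear attention layer on scalar noisy dynamics. They also show that logarithmic depth gives vanishing error when the spectrum lies in a fixed compact subinterval of $(0,1)$. Our impossibility result holds at every depth and allows nonlinear MLPs and softmax.

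**Division and normalization** Telgarsky (2017) and Kutyniok et al. (2022) approximate rational functions and matrix inverses by ReLU networks on bounded domains. Ji et al. (2025) prove limitations of Lipschitz-type networks for general matrix inversion. Our lower bounds concern prediction risk, so they apply whether or not the network inverts a matrix.

The idea of dividing by means of layer normalization is from Akyürek et al. (2023). Chiang and Cholak (2022) use normalization to overcome a limitation of attention on formal languages. Zhu et al. (2025) show empirically that an elementwise tanh can replace it. Theorem 4.1 gives a task on which that replacement makes the loss infinite.

**Random features and proof tools** Yehudai and Shamir (2019) separate random from learned features as the dimension grows. Our separation holds in fixed dimension. Lemma 4.5 extends the observation that ReLU networks become affine along rays (Xu et al., 2021). Counting polynomial pieces is a classical technique (Telgarsky, 2016). Other borrowed tools are credited where they are used.

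## 3 Preliminaries

**Notation** We write $\|\cdot\|$ for Euclidean and operator norms, $n=N-1$, and $\Lambda=\log(1/\nu)$. Positive constants $c,K$ may change between lines. They may depend on $d,N,\omega$, but not on $\nu$ or the network. The *log-measure* of a subset of $(0,\infty)$ is its measure under $ds/s$.

### 3.1 Autoregressive process

Let $x_{t+1}=Ax_t+\xi_{t+1}\in\mathbb R^d$, with $\rho(A)<1$ and i.i.d. noise $\xi_t\sim\mathcal N(0,I)$. The process is stationary, with covariance $\Sigma=\sum_{t\ge0}A^t(A^t)^\top$. The prompt is $X=(x_1,\dots,x_N)$, with $N\ge2$.

### 3.2 In-context learning of an autoregressive process

Fix $\omega>0$. For $\nu\in[0,1/3]$, draw the entries of $A$ independently from $\mathcal N(0,\omega^2/d)$, conditioned on $\rho(A)<1-\nu$. We write $\mathbb P_\nu$, $\mathbb E_\nu$, and $\|\cdot\|_\nu$ for probability, expectation, and the $L^2$ norm over $(A,X)$. The excess risk is
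$$R_\nu(f)=\mathbb E_\nu\|f(X)-x_{N+1}\|^2-d=\mathbb E_\nu\|f(X)-Ax_N\|^2 .$$

### 3.3 Model design

Apart from zero entries, the attention head of Tseran and Imaizumi outputs
$$u=(V_N,C_N,x_N)\in\mathbb R^{2d^2+d},\qquad V_N=\frac1n\sum_{t=1}^n x_tx_t^\top,\qquad C_N=\frac1n\sum_{t=1}^n x_{t+1}x_t^\top .$$
The OLS prediction is $\varphi=\hat Ax_N$, where $\hat A=C_NV_N^{-1}$.

**Shallow models** A *shallow model* of width $M$ is
$$f(X)=\sum_{i=1}^M\gamma_i\,(\beta_i^\top u)_+,\qquad \gamma_i\in\mathbb R^d. \tag{1}$$

**General networks** A *normalization-free network* is a finite acyclic circuit with input $X$ and arbitrary real weights. Its gates are affine maps, products of two scalars, softmax maps, and admissible activations. Its *size* is the number of non-affine gates. An activation $\sigma$ is *admissible* if:

- $|\sigma(a)-\sigma(b)|\le L(1+|a|+|b|)^L|a-b|$ for some $L$;
- there are polynomials $q_\pm$ such that $\sigma(t)-q_\pm(t)$ decays faster than every power of $|t|$ as $t\to\pm\infty$.

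ReLU, leaky ReLU, squared ReLU, GELU, SiLU, softplus, sigmoid, and tanh are admissible. The class therefore contains all transformers with these activations and no normalization layer. They may have linear or softmax attention, gated MLPs, residual connections, and any number of heads and layers.

A *ReLU–product network* uses only affine, product, and ReLU gates. This covers deep linear attention with ReLU MLPs. An *RMS normalization* is a gate $y\mapsto y/(\epsilon_0+\|y\|^2/k)^{1/2}$ on $\mathbb R^k$, with any fixed $\epsilon_0\ge0$.

### 3.4 Training setup

A shallow model is *frozen* if the $\beta_i$ are independent standard Gaussian vectors and only $\gamma$ is trained. This is the setup of Tseran and Imaizumi, with ReLU activation. Our lower bounds hold for all values of the trainable weights, so they apply to every optimizer.

### 3.5 Challenges of the problem

Nearly unstable tasks produce very large prompts. This alone does not make prediction hard, as the finite risk of OLS shows. A lower bound must identify something that OLS does on these prompts and that no choice of weights can imitate. It must also allow for cancellation between huge weights and for the division inside softmax.

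## 4 The cost of approaching the optimal estimator

**Theorem 4.1 (No stability margin).** *Let $d\ge2$ and $\omega>0$.*

*(a) For every $N\ge2$ and every normalization-free network $f$, there is $c_f>0$ such that*
$$\mathbb P_0\big(\|f(X)-Ax_N\|>t\big)\ge c_f\,t^{-2}\qquad\text{for all }t\ge1 .$$
*In particular, $R_0(f)=\infty$.*

*(b) As $N\to\infty$, $R_0(\varphi)=(d^2+o(1))/N$. The same holds for a network that follows the attention head by affine gates, $O_d(1)$ product gates, and one RMS normalization.*

**Theorem 4.2 (Size as a function of the margin).** *Fix $d\ge2$, $\omega>0$, $\varepsilon>0$, and $N\ge N_0(d)$. Call $f$ accurate if $R_\nu(f)\le R_\nu(\varphi)+\varepsilon$. The following hold for all sufficiently small $\nu>0$.*

*(a) For a frozen model with $M\le\nu^{-1/45}$, with probability at least $0.99$ no $\gamma$ is accurate. If $M\ge\nu^{-2d^2-1}$, with probability at least $0.99$ some $\gamma$ is accurate.*

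*(b) The least width of an accurate shallow model lies between $\Lambda^c$ and $\Lambda^K$. The lower bound also allows biases and any number of linear attention heads with arbitrary weights.*

*(c) The least size of an accurate ReLU–product network lies between $c\log\Lambda$ and $K\log\Lambda$.*

*(d) One fixed network of affine gates, product gates, and a single RMS normalization is accurate for every $\nu\in[0,1/3]$.*

**Remark 4.3 (Interpretation).** Near a complex unit root, the prompt is a sinusoid of large amplitude $s$ plus noise of order one. Bounded prediction error requires resolving the frequency to within $O(1/s)$. OLS sharpens its resolution automatically as $s$ grows. On such prompts, a normalization-free network at best chooses among finitely many linear filters, so its error is at least proportional to $s$. The amplitude has density at least of order $s^{-3}$. Every doubling of the amplitude therefore adds a fixed amount of loss, and there are order $\Lambda$ doublings.

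**Proof outline** There are three steps.

1. We extract a family of noisy sinusoids from the prompt distribution (Lemma 4.4).
2. We bound from below the error of each architecture on this family (Lemmas 4.5–4.7).
3. We control OLS without a margin and approximate it in each architecture (Lemmas 4.8–4.10).

Appendix A combines the steps, and Appendices B–E prove the lemmas. In Steps 1 and 2, $d\ge2$ and $N\ge2$.

### Step 1. Reduction to noisy sinusoids

For $\theta\in\mathbb R$ and $z\in\mathbb C^d$, put $S_t=\operatorname{Re}(e^{it\theta}z)$ and $S=(S_1,\dots,S_N)$. For $W\in\mathbb R^{d\times N}$, define the error in the first output coordinate by
$$e(s,\theta)=f_1(W+sS)-s\,(S_{N+1})_1 .$$
Let $U(\theta)=(V_N,C_N,0)$, with the moments computed from $S$.

**Lemma 4.4 (Resonant prompts).** *There are a compact interval $\Theta$, a probability measure on a compact set $Z\subset\{z:|z_1|=1\}$, and constants $s_0,K_0\ge1$ with the following properties. First, $U(\theta)$ and $U'(\theta)$ are linearly independent on $\Theta\times Z$. Second, draw $\theta$ uniformly from $\Theta$, $z$ from $Z$, and $W$ uniformly from the unit Frobenius ball, all independently. Then, for every measurable $f$ and every nondecreasing $\Psi\ge0$,*
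$$\mathbb E_\nu\Psi\big(\|f(X)-Ax_N\|\big)\ge c\int_{s_0\le s\le(2\nu)^{-1/2}}\mathbb E\,\Psi\big((|e(s,\theta)|-K_0)_+\big)\,\frac{ds}{s^3}. \tag{2}$$

### Step 2. Networks on large sinusoids

**Lemma 4.5 (Finitely many asymptotic forms).** *For each normalization-free network $f$ and each $W$, there is a finite set $\mathcal P_W$ of polynomials on $\mathbb R^{d\times N}$ with the following property. For every $Y\in\mathbb R^{d\times N}$, some $p\in\mathcal P_W$ satisfies $f_1(W+sY)-p(sY)\to0$ as $s\to\infty$.*

**Lemma 4.6 (Few polynomial pieces).** *Let $\nu>0$. Suppose $f_1(X)\in\{p_1(X),\dots,p_J(X)\}$ for every $X$, where the $p_j$ are polynomials of degree at most $D$, and $D\ge1$. Then*
$$R_\nu(f)\ge cJ^{-4(N+1)}(\Lambda-KJD).$$

**Lemma 4.7 (Frozen features).** *With probability at least $0.99$ over the $\beta_i$, the frozen model satisfies, for all $\gamma$ and all $\nu\in(0,1/3]$,*
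$$R_\nu(f)\ge c(\Lambda-44\log M)-K .$$

### Step 3. Approximation bounds

In Lemmas 4.8 and 4.9, any $d\ge1$ is allowed. Define
$$\ell=x_N^\top V_N^{-1}x_N,\qquad Q=n\|(\hat A-A)V_N^{1/2}\|_F^2,\qquad H=1+\|A\|+\log\operatorname{tr}\Sigma .$$
Note that $\|\varphi-Ax_N\|^2\le Q\ell/n$.

**Lemma 4.8 (Moments of OLS).** *Let $p\ge1$ and $N\ge N_0(d,p)$. Conditionally on any stable $A$, the variables*
$$\|V_N^{-1}\|,\quad \ell,\quad Q/H,\quad \|\hat A\|/H,\quad \operatorname{tr}V_N/\operatorname{tr}\Sigma$$
*have $L^p$ norms bounded by a constant depending only on $d$ and $p$.*

**Lemma 4.9 (Moments of the amplitude).** *For each integer $k\ge1$, with constants depending only on $k,d,\omega$,*
$$\mathbb E_\nu H^k\le K,\qquad \mathbb E_\nu(H\operatorname{tr}\Sigma)^k\le K\nu^{-kd^2},\qquad \mathbb E_\nu[H^k\operatorname{tr}\Sigma]\le K\Lambda^{k+3}.$$
*The first bound includes $\nu=0$.*

**Lemma 4.10 (Constructions).** *Let $N\ge N_0(d)$.*

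*(i) For every $\eta>0$, some network of the form in Theorem 4.1(b) satisfies $\|f-\varphi\|_\nu\le K\sqrt\eta$ for all $\nu\in[0,1/3]$. Here $K$ does not depend on $N$.*

*(ii) As $\nu\to0$, each of the following can achieve $\|f-\varphi\|_\nu=o(1)$:*

- *a ReLU–product network of size at most $K\log\Lambda$;*
- *a shallow model of width at most $\Lambda^K$;*
- *with probability at least $0.99$, a frozen model of any width $M\ge\nu^{-2d^2-1}$.*

## 5 Discussion

The statistics $(V_N,C_N,x_N)$ support prediction at the OLS rate over the whole stability region. The cost lies in turning them into a prediction without dividing. For the frozen architecture with $d\ge2$, any bounded-risk guarantee needs a positive margin and a width at least polynomial in its reciprocal.

### 5.1 Limitations

Theorem 4.2 fixes $d$ and $N$, and the constants in its lower bounds may be very small. The exponents in parts (a) and (b) are not matched. Part (c) does not cover softmax, although Theorem 4.1 does. The upper bounds in parts (b)–(d) concern representation, and we do not analyze their training.

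We study the population loss with no truncation. The full scalar theorem of Tseran and Imaizumi assumes a bounded attention output, which would exclude the prompts used here. These prompts are rare, so our results are compatible with the small test losses in their experiments. We report no experiments.

### 5.2 The scalar case

For $d=1$ the only unit roots are $\pm1$, so finitely many filters suffice.

**Proposition 5.1.** *Let $d=1$, $N\ge N_0(1)$, and $\varepsilon>0$. Some shallow model satisfies $\|f-\varphi\|_\nu\le\varepsilon$ for all $\nu\in[0,1/3]$.*

*Proof.* Write $u=(V,C,x)$. For $h$ with $1/h\in\mathbb N$, let $g$ round to the nearest point of $h\mathbb Z\cap[-1/h,1/h]$, and let $G$ be an antiderivative of $g$. Since $G$ is piecewise linear and $V>0$, the function
$$f=\frac Vh\left[G\Big(\frac{C+hx}V\Big)-G\Big(\frac CV\Big)\right]=x\int_0^1g\big(\hat A+thx/V\big)\,dt$$
has the form (1). The grid contains $\pm1$, so $|g(y)-y|\le|y-A|+1-|A|$. Hence
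$$|f-\varphi|\le2h\ell+|\varphi-Ax|+(1-|A|)|x| .$$
The first two terms are square integrable under $\mathbb P_0$ by Lemmas 4.8 and 4.9. The last has conditional second moment at most one. As $h\to0$, $f\to\varphi$ pointwise, so dominated convergence gives $\|f-\varphi\|_0\to0$. Finally, $\mathbb P_\nu\le K\mathbb P_0$. ∎

### 5.3 Future work

It remains to find the exact exponents in Theorem 4.2(a) and (b), and the joint dependence on $N$ and $\nu$. It is also open whether softmax gates improve on the size in part (c).

# Appendix

## A Proofs of the main statements

All the lower bounds use one observation. Fix $z$ with $|z_1|=1$ and a polynomial $p$ on $\mathbb R^{d\times N}$. The coefficient of $s$ in $p(sS)-s(S_{N+1})_1$ has the form
$$a_p(\theta)=\sum_{t=1}^N b_t^\top\operatorname{Re}(e^{it\theta}z)-\operatorname{Re}(e^{i(N+1)\theta}z_1).$$
Thus $e^{i(N+1)\theta}a_p(\theta)$ is a polynomial in $e^{i\theta}$ of degree $2N+2$, whose leading coefficient has modulus $1/2$. If $|a_p(\theta)|\le\eta$, then $e^{i\theta}$ lies within $(2\eta)^{1/(2N+2)}$ of a root. Whatever the coefficients of $p$ are, it follows that
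$$\big|\{\theta\in\Theta:|a_p(\theta)|\le\eta\}\big|\le K\eta^{1/(2N+2)}. \tag{3}$$

*Proof of Theorem 4.1.* (a) Fix $W$ and $z$. By (3), for almost every $\theta$ we have $a_p(\theta)\ne0$ for all $p\in\mathcal P_W$. Lemma 4.5 then gives $\liminf_{s\to\infty}|e(s,\theta)|/s>0$.

Hence there are $\eta>0$ and $s_1\ge s_0$, depending on $f$, such that with probability at least $1/2$ over $(\theta,z,W)$ we have $|e(s,\theta)|\ge\eta s$ for all $s\ge s_1$. Apply (2) with $\nu=0$ and $\Psi=\mathbf 1_{(t,\infty)}$. The resulting lower bound is $c\max\{s_1,(t+K_0)/\eta\}^{-2}$, as required.

(b) For fixed $A$, the limit is classical (see Lütkepohl, 2005, Chapter 3). Put $Y=\sum_{t\le n}\xi_{t+1}x_t^\top$, so that
$$\sqrt n(\varphi-Ax_N)=n^{-1/2}YV_N^{-1}x_N .$$
The ergodic theorem gives $V_N\to\Sigma$. The martingale central limit theorem gives $n^{-1/2}Y\Rightarrow\Xi\Sigma^{1/2}$, where $\Xi$ is a standard Gaussian matrix.

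Deleting the last $\lfloor\sqrt n\rfloor$ summands changes $n^{-1/2}Y$ by $o_P(1)$, and the deleted innovations determine $x_N$ up to $o_P(1)$. So $n\|\varphi-Ax_N\|^2\Rightarrow\|\Xi g\|^2$, with $g\sim\mathcal N(0,I)$ independent of $\Xi$. This limit has mean $d^2$.

Lemmas 4.8 and 4.9 bound $\mathbb E_0(Q\ell)^2$ uniformly for large $N$. Uniform integrability then gives $nR_0(\varphi)\to d^2$. For the network, take $\eta=N^{-2}$ in Lemma 4.10(i). ∎

*Proof of Theorem 4.2.* Lemmas 4.8 and 4.9 give $R_\nu(\varphi)\le K$. All upper bounds now follow from Lemma 4.10 and the triangle inequality. Moreover, an accurate predictor has risk at most $K+\varepsilon$, so Lemma 4.7 gives the lower bound in (a).

For (b), each preactivation is a polynomial of degree at most three in $X$, whatever the linear attention weights. It is therefore a linear functional of a fixed vector of $K$ monomials. The standard count for hyperplane arrangements gives at most $(M+1)^K$ activation patterns. Lemma 4.6 with $D=3$ yields $R_\nu(f)\ge c(M+1)^{-K}\Lambda-K$.

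For (c), a network of size $k$ has at most $2^k$ activation patterns. Each gives a polynomial of degree at most $2^k$. Lemma 4.6 yields $R_\nu(f)\ge c\,2^{-4(N+1)k}\Lambda-K$. ∎

## B Proof of the reduction to noisy sinusoids

*Proof of Lemma 4.4.* **Part I. Coordinates on the prior.** Let $A_0$ rotate the first two coordinates by $\pi/2$ and annihilate the others. In a small bounded neighborhood of $A_0$, each $A$ has a simple eigenvalue $\lambda=(1-\delta)e^{i\theta}$ near $i$. Normalize its eigenvector $v$ by $v_1=1$. All eigenvalues other than $\lambda,\bar\lambda$ have modulus below $1/4$.

The smooth map $A\mapsto(\delta,\theta,v_2,\dots,v_d)$ has a smooth right inverse through $A_0$: take the real matrix with $Av=\lambda v$ and $Ae_j=0$ for $j\ge3$. The map is therefore a submersion at $A_0$. The Gaussian density is bounded below near $A_0$. Hence the image of the prior dominates $c$ times Lebesgue measure on
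$$\{\nu<\delta<\delta_0\}\times\Theta\times B,$$
where $\delta_0$ is a constant, $\Theta$ is a closed interval, and $B$ is a closed ball of eigenvectors.

**Part II. The density of the prompt.** Fix such an $A$. For real $y$, we have $\|(A^t)^\top y\|\ge(1-\delta)^t|y^\top v|/\|v\|$. Summing squares gives
$$y^\top\Sigma y\ge\max\{\|y\|^2,\;c\delta^{-1}|y^\top v|^2\}. \tag{4}$$
Let $\Pi$ be the rank-two spectral projection for $\lambda,\bar\lambda$. Uniformly in the neighborhood, $\|A^t\Pi\|\le K(1-\delta)^t$ and $\|A^t(I-\Pi)\|\le K2^{-t}$. So $\Sigma\preceq KI+K\delta^{-1}P$ for a rank-two orthogonal projection $P$, and $\det\Sigma\le K\delta^{-2}$.

Take $z=e^{i\tau}v$, $0\le s\le\delta^{-1/2}$, $\|W\|_F\le1$, and $X=W+sS$. By (4), $|y^\top x_1|\le K(y^\top\Sigma y)^{1/2}$ for all $y$, so $x_1^\top\Sigma^{-1}x_1\le K$. Since $AS_t=(1-\delta)S_{t+1}$,
$$\|Ax_t-sS_{t+1}\|\le K_0\qquad(1\le t\le N). \tag{5}$$
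All innovations $x_{t+1}-Ax_t$ are thus bounded. Consequently, the conditional density of the prompt at $X$ is at least $c\delta$.

**Part III. Integration.** Put $\zeta=se^{i\tau}$. The map $\zeta\mapsto sS$ is real-linear, and $\|sS\|_F\ge c|\zeta|$ because $\operatorname{Re}v$ and $\operatorname{Im}v$ are uniformly independent. For any $X$, the set of $\zeta$ with $\|X-sS\|_F\le1$ therefore has area at most $K$. Fubini's theorem and (5) give
$$\mathbb E\big[\Psi(\|f(X)-Ax_N\|)\mid A\big]\ge c\delta\int_{|\zeta|\le\delta^{-1/2}}\mathbb E_W\Psi\big((|e(s,\theta)|-K_0)_+\big)\,d\zeta .$$
Integrate over $(\delta,\theta,v)$ using Part I. For $\delta_0^{-1/2}\le s\le(2\nu)^{-1/2}$, we have $\int_\nu^{s^{-2}}\delta\,d\delta\ge\frac38s^{-4}$. Since $d\zeta=s\,ds\,d\tau$, this proves (2).

Inequality (2) survives, with a smaller $c$, if we restrict $(\theta,\tau)$ to a smaller rectangle. The $(1,1)$ entries of $V_N$ and $C_N$, computed from $S$, depend only on $(\theta,\tau)$. At $\tau=0$ they equal $(1,1)$ for $\theta=0$ and $(1,-1)$ for $\theta=\pi$. They are thus linearly independent analytic functions of $\theta$, so their Wronskian has isolated zeros. Choose a closed rectangle on which it does not vanish. There, $U$ and $U'$ are linearly independent. ∎

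## C Proofs of the lower bounds for networks

*Proof of Lemma 4.5.* We prove the claim for every gate by induction, with an error that decays faster than every power of $s$. It holds for the inputs and is preserved by affine and product gates.

For an admissible activation, the Lipschitz condition lets us replace the input by $p(sY)$. This polynomial in $s$ is either identically $p(0)$ or tends to $\pm\infty$ at least linearly. The output is accordingly represented by the constant $\sigma(p(0))$, by $q_+\circ p$, or by $q_-\circ p$.

For softmax, Lipschitz continuity again lets us replace the logits by $p_j(sY)$. Let $I$ be the set of indices $j$ for which $p_j(sY)-p_k(sY)$ stays bounded below as $s\to\infty$, for all $k$. This set is nonempty. Differences within $I$ equal $p_j(0)-p_k(0)$, and the other logits fall behind at least linearly. Up to an exponentially small error, the output is the softmax of $(p_j(0))_{j\in I}$, padded with zeros. There are finitely many such constant vectors. ∎

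*Proof of Lemma 4.6.* We first show that every polynomial $q(s)=\sum_{i\le D}a_is^i$ satisfies
$$|q(s)|\ge|a_1|s/3\quad\text{outside a set of log-measure at most }3D. \tag{6}$$
As a function of $\log s$, the quantity $\max_i\log(|a_i|s^i)$ is convex and piecewise linear, with at most $D$ breakpoints. If $\log s$ is farther than $\log4$ from all of them, one index $j$ is maximal at $s/4$, $s$, and $4s$. Then $|a_i|s^i\le4^{-|i-j|}|a_j|s^j$ for all $i$. Hence $|q(s)|\ge|a_j|s^j/3\ge|a_1|s/3$, which proves (6).

Now fix $W,z$ and put $\eta=cJ^{-(2N+2)}$ with $c$ small. Apply (3) to the polynomials $p_j(W+\cdot)$. For at least half of the $\theta\in\Theta$, all $J$ linear coefficients exceed $\eta$ in modulus. For such $\theta$, (6) gives $|e(s,\theta)|\ge\eta s/3$ outside log-measure $3JD$.

Discard also the scales $s_0\le s<6K_0/\eta$, whose log-measure is at most $KJ$. On the remaining scales, $(|e|-K_0)_+\ge\eta s/6$. Inequality (2) with $\Psi(t)=t^2$ gives $R_\nu(f)\ge c\eta^2(\Lambda-KJD)$. ∎

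*Proof of Lemma 4.7.* We use only the first output coordinate, so the $\gamma_i$ are scalars.

**Part I. Separation of the kinks.** Fix $z$ and let $g_i(\theta)=\beta_i^\top U(\theta)$. For $\kappa\in(0,1)$, call $z$ *good* if, for all $i\ne j$:

- $\|\beta_i\|\le\kappa^{-1/2}$;
- $|g_i|\ge\kappa$ at the endpoints of $\Theta$;
- $|g_i|+|g_i'|\ge\kappa$ and $|g_i|+|g_j|\ge\kappa$ throughout $\Theta$.

The first two conditions fail with probability at most $KM\kappa$. Given the first, a failure of the third makes one of its sums at most $K\kappa$ at some point of a grid of mesh $\kappa^{3/2}$. By Lemma 4.4 and compactness, the Gaussian pairs $(g_i,g_i')$ and $(g_i,g_j)$ have uniformly bounded densities. Each pair and grid point thus contributes probability at most $K\kappa^2$.

The total failure probability is at most $KM^2\kappa^{1/2}$. Choose $\kappa=cM^{-4}$ to make it at most $0.005$. By Fubini's theorem and Markov's inequality, with probability at least $0.99$ at least half of the $z\in Z$ are good.

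Fix a good $z$ and any $W$. Let $I$ be the set of $i$ for which $g_i$ vanishes somewhere on $\Theta$. Extrema of $g_i$ occur at endpoints or critical points, where $|g_i|\ge\kappa$. So for $i\notin I$, we have $|g_i|\ge\kappa$ throughout. For $i\in I$, the zero is simple and interior, so $g_i$ takes both a value at least $\kappa$ and a value at most $-\kappa$.

Put $h_i(\theta)=s^{-2}\beta_i^\top u(W+sS)$. For $s\ge K\kappa^{-3/2}$, both $h_i-g_i$ and $h_i'-g_i'$ are at most $\kappa/4$ in modulus. Also $|h_i|+|h_i'|+|h_i''|\le K\kappa^{-1/2}$. We consider only these scales, that is, $s\ge KM^6$. Let $\Gamma=\max_{i\in I}|\gamma_i|$, with $\Gamma=0$ if $I$ is empty.

**Part II. Scales with $s\Gamma\le cM^{-3}$.** The neurons outside $I$ have fixed signs, so together they compute one quadratic polynomial of the prompt. By (3) and (6), there is a constant $\eta>0$ such that this polynomial has error at least $\eta s/3$ for half of the $\theta$, outside log-measure $6$. The neurons in $I$ contribute at most $KM\Gamma\kappa^{-1/2}s^2\le\eta s/6$. Hence $|e|\ge\eta s/6$ on the same set.

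**Part III. Scales with $s\Gamma\ge KM^{13}$.** Take $i\in I$ with $|\gamma_i|=\Gamma$. Then $h_i$ has a zero $\theta_0$. At this zero, $|h_i'|\ge\kappa/2$ and $|h_j|\ge\kappa/2$ for $j\ne i$. By the derivative bounds, the interval of radius $r=c\kappa^{3/2}$ about $\theta_0$ lies in $\Theta$ and contains no other sign change.

On each half of this interval, $F(\theta)=f_1(W+sS)$ is a trigonometric polynomial of degree at most $2N$. On an interval of length $r\le1$, such a polynomial $T$ satisfies
$$\sup|T'|\le Kr^{-3/2}\|T\|_{L^2}.$$
To see this, substitute $y=\tan((\theta-\theta_0)/2)$, so that $(1+y^2)^{2N}T$ is a polynomial of degree at most $4N$. Then rescale and use equivalence of norms.

The derivative $F'$ jumps by at least $\Gamma s^2\kappa/2$ at $\theta_0$. Therefore
$$\|F\|_{L^2(\Theta)}\ge c\kappa^{13/4}\Gamma s^2\ge cM^{-13}\Gamma s^2 .$$
The target has modulus at most $s$. If the constant defining this range of scales is large enough, then $\mathbb E_\theta(|e|-K_0)_+^2\ge s^2$.

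**Part IV. Summation.** The scales in (2) have log-measure at least $\Lambda/2-K$. We discarded at most $6\log M+K$ in Part I, and at most $16\log M+K$ between Parts II and III. Inequality (2) gives $R_\nu(f)\ge c(\Lambda/2-22\log M-K)$. ∎

## D Proofs of the moment bounds

*Proof of Lemma 4.8.* Here constants depend only on $d$ and $p$. The bound on $\operatorname{tr}V_N/\operatorname{tr}\Sigma$ follows from Minkowski's inequality and Gaussian moments.

**Part I. The inverse and the leverage.** We filter the process with the characteristic polynomial of a power of $A$, in the spirit of Ghai et al. (2020). For $L\ge1$, write $\det(I-yA^L)=\sum_{j=0}^dc_jy^j$. Then $c_0=1$ and $\sum_j|c_j|\le2^d$. Put $r_t=\sum_jc_jx_{t-jL}$.

By the Cayley–Hamilton theorem, $r_t$ depends only on $\xi_{t-dL+1},\dots,\xi_t$. Its covariance $\Sigma_L$ satisfies $\Sigma_L\succeq I$. Cauchy–Schwarz gives
$$\sum_{t=dL+1}^nr_tr_t^\top\preceq4^dnV_N .$$

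Let $b=d+\lceil16p\rceil$ and $L_0=\lfloor n/(2d(b+1))\rfloor$, which is positive for $N\ge N_0$. Take $L_0\le L<2L_0$. Each of the $dL$ residue classes modulo $dL$ contributes at least $b$ independent vectors $r_t$ to the sum. After whitening, the first $b$ vectors of class $a$ give a standard Wishart matrix $\mathcal W_a$. By the arithmetic–harmonic mean inequality,
$$V_N^{-1}\preceq KT_L\Sigma_L^{-1},\qquad T_L=\frac1{dL}\sum_a\operatorname{tr}\mathcal W_a^{-1}.$$
Each diagonal entry of $\mathcal W_a^{-1}$ has law $1/\chi^2_{b-d+1}$. So $T_L$ is bounded in $L^{4p}$. It follows that $\|V_N^{-1}\|$ and $r_N^\top V_N^{-1}r_N$ are bounded in $L^{2p}$.

Solving the definition of $r_N$ for $x_N$ gives
$$\ell\le Kr_N^\top V_N^{-1}r_N+K\sum_{j=1}^dx_{N-jL}^\top V_N^{-1}x_{N-jL}.$$
Average this over the $L_0$ values of $L$. Since $\sum_{t\le n}x_t^\top V_N^{-1}x_t=nd$, the average of the last sum is at most $nd^2/L_0\le K$. This bounds $\ell$.

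**Part II. The estimation error.** Let $Y_i$ be row $i$ of $\sum_{t\le n}\xi_{t+1}x_t^\top$. Then
$$Q=\sum_iY_i(nV_N)^{-1}Y_i^\top\le(1+\|V_N^{-1}\|)\sum_iY_i(nV_N+nI)^{-1}Y_i^\top .$$
Theorem 1 of Abbasi-Yadkori et al. (2011) applies to predictable regressors and conditionally standard Gaussian noise. It gives, with probability at least $1-e^{-\tau}$,
$$Y_i(nV_N+nI)^{-1}Y_i^\top\le\log\det(I+V_N)+2\tau .$$
Also $\log\det(I+V_N)\le d\log(1+\operatorname{tr}\Sigma)+d\operatorname{tr}V_N/\operatorname{tr}\Sigma$. Hölder's inequality now bounds $Q/H$. Finally, $\|\hat A\|\le\|A\|+(Q\|V_N^{-1}\|)^{1/2}$. ∎

*Proof of Lemma 4.9.* The conditioning event has probability at least $c$, so it suffices to bound Gaussian integrals over that event. Cramer's rule applied to $\Sigma-A\Sigma A^\top=I$ gives
$$1\le\operatorname{tr}\Sigma\le\frac{K(1+\|A\|)^{2d^2}}{|\det(I-A\otimes A)|}. \tag{7}$$
A fixed nonzero polynomial $P$ of degree $D\ge1$ in Gaussian variables satisfies $\mathbb P(|P|\le t)\le K_Pt^{1/D}$ (Carbery and Wright, 2001). Hence $\log|P|$ has all moments, which proves the first bound. The second follows from $|\det(I-A\otimes A)|\ge\nu^{d^2}$.

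For the third, the event $\|A\|>\Lambda$ has probability at most $Ke^{-c\Lambda^2}$. By Cauchy–Schwarz and the second bound, it contributes at most $K$. On its complement, (7) gives $H\le K\Lambda$. It remains to bound the Gaussian integral of $\operatorname{tr}\Sigma$ over
$$\mathcal E=\{\|A\|\le\Lambda,\ \rho(A)<1-\nu\}$$
by $K\Lambda^3$. We use the approach to complex shifts of real random matrices found in Banks et al. (2020).

Let $B_\theta=e^{i\theta}I-A$, and let $D_j$ be the distance from its $j$th column to the span of the others. By Parseval's identity,
$$\operatorname{tr}\Sigma=\frac1{2\pi}\int_0^{2\pi}\|B_\theta^{-1}\|_F^2\,d\theta=\frac1{2\pi}\int_0^{2\pi}\sum_jD_j^{-2}\,d\theta .$$
Fix $\theta$ and $j$, and condition on the other columns. Choose a unit normal $w=w_1+iw_2$ to them, with its phase chosen so that $w_1\perp w_2$ and $\|w_1\|\ge\|w_2\|$. The real and imaginary parts of $w^*Ae_j$ are then independent Gaussians. So the conditional probability that $D_j\le t$ is at most $K\min\{t,\,t^2/\|w_2\|\}$.

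If $D_j\le t$, then $\|w^*B_\theta\|\le t$. Taking imaginary parts gives, on $\mathcal E$,
$$|\sin\theta|/\sqrt2\le t+(1+\Lambda)\|w_2\| .$$
For $t\le|\sin\theta|/2$, this forces $\|w_2\|\ge c|\sin\theta|/\Lambda$. For larger $t$, use the bound $Kt$. In both cases,
$$\mathbb P(D_j\le t,\ \mathcal E)\le K\Lambda t^2/|\sin\theta| .$$
On $\mathcal E$ we also have $|\det B_\theta|\ge\nu^d$, so $D_j\ge\nu^d(1+\Lambda)^{1-d}\ge e^{-K\Lambda}$. Integrating the tail yields
$$\mathbb E[D_j^{-2}\mathbf 1_{\mathcal E}]\le\min\{e^{K\Lambda},\ K\Lambda^2/|\sin\theta|\}.$$
The integral of the right side over $\theta$ is at most $K\Lambda^3$. ∎

## E Proofs of the approximation bounds

*Proof of Lemma 4.10.* Write $(V,C,x)=(V_N,C_N,x_N)$ and $\Delta=\det V$. Each estimate below involves products of $O_d(1)$ variables controlled by Lemma 4.8. Fix $p=p(d)$ large enough to apply Hölder's inequality to these products. This fixes $N_0(d)$. We write $Y\lesssim h(A)$ for $\mathbb E[Y^2\mid A]^{1/2}\le Kh(A)$, and we repeatedly use $\|x\|^2\le\ell\|V\|$.

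Both $\Delta$ and $\Delta\varphi=C\operatorname{adj}(V)x$ are polynomials in $u$. They can be computed with $O_d(1)$ product gates.

**Part I. One normalization.** Normalize the pair $(\tau\Delta,1)$, multiply the two outputs, and scale by $\tau/2$. The result is $\Delta/(\Delta^2+\eta)$, with $\eta=(1+2\epsilon_0)/\tau^2$. Multiplying by $\Delta\varphi$ gives $f=\varphi\Delta^2/(\Delta^2+\eta)$. Since $\Delta\ge\|V\|^{1/2}\|V^{-1}\|^{1/2-d}$,
$$\|f-\varphi\|\le\frac{\sqrt\eta\,\|\varphi\|}{2\Delta}\le\sqrt{\eta\ell}\,\|\hat A\|\,\|V^{-1}\|^{d-1/2}\lesssim\sqrt\eta\,H .$$
Lemma 4.9 proves (i).

**Part II. ReLU–product networks.** For small $a>0$, use two ReLUs to clip $\Delta$ to $\bar\Delta\in[a,1/a]$. Start from $w=a\bar\Delta\in[a^2,1]$.

Suppose $w\in[b,1]$. Let $g$ equal $b^{-1/3}$ below $b^{2/3}$, equal $1$ above $b^{1/3}$, and interpolate linearly in between. Then $wg(w)\in[b^{2/3},1]$. After $O(\log\log\frac1a)$ such updates, $w\in[1/2,1]$. We keep the product of the multipliers.

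Now use Goldschmidt's (1964) iteration,
$$\prod_{i<j}\big(1+(1-w)^{2^i}\big)=\frac{1-(1-w)^{2^j}}w .$$
With $O(\log\log\frac1a)$ gates in total, we obtain $y$ such that $1-a\le y\bar\Delta\le1$. Checking the three clipping cases gives $|y\Delta-1|\le a(\Delta+\Delta^{-1})$. Thus $f=y\cdot\Delta\varphi$ satisfies
$$\|f-\varphi\|\lesssim aH(\operatorname{tr}\Sigma)^{d+1}.$$
By Lemma 4.9, $a=\nu^K$ suffices, and the size is $O(\log\Lambda)$.

**Part III. A smooth target.** Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to $0$ on $[-\frac12,\frac12]$ and to $1$ outside $(-1,1)$. Set $a=\Lambda^{-8}$. For an arbitrary nonzero $u=(V,C,x)$, put $t=\operatorname{tr}V$, $V_a=V+atI$, and
$$\Phi(u)=\operatorname{sgn}(t)\;\chi\!\left(\frac t{a\|u\|}\right)\chi\!\left(\frac{\det V_a}{(a^2\|u\|/2)^d}\right)CV_a^{-1}x .$$
We set $\Phi=0$ where a cutoff vanishes. This function is even and positively homogeneous of degree one, and it vanishes when $x=0$. For each fixed $k$, its $C^k$ norm on the unit sphere is at most $Ka^{-K}$.

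For an actual prompt, $V\succ0$, and the second cutoff equals one wherever the first is nonzero. Moreover,
$$\|\varphi-CV_a^{-1}x\|=\|at\hat AV_a^{-1}x\|\le\|\hat A\|\sqrt{at\ell},\qquad \|CV_a^{-1}x\|\le\|\hat A\|\|x\| .$$
The first cutoff differs from one by at most $a\|u\|/t$, and
$$\|u\|/t\le1+\|\hat A\|+(\ell\|V^{-1}\|)^{1/2}. \tag{8}$$
Hence $\|\Phi-\varphi\|\lesssim\sqrt a\,H^2(\operatorname{tr}\Sigma)^{1/2}$. Lemma 4.9 gives $\|\Phi-\varphi\|_\nu^2\le Ka\Lambda^7=K/\Lambda$.

We use the following consequence of the Funk–Hecke formula (Bach, 2017, Section 4 and Appendix D). In each dimension there are $k$ and $K$ such that every even $C^k$ function $\Phi$ on the sphere has a representation
$$\Phi(u)=\mathbb E_b[\mu(b)(b^\top u)_+],\qquad\|\mu\|_{L^2}\le K\|\Phi\|_{C^k},$$
with $b$ uniform on the sphere. Apply it to each coordinate of our $\Phi$. By homogeneity the identity holds for all $u$, and $\|\mu\|_{L^2}^2\le K\Lambda^K$.

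**Part IV. Frozen features.** Put $b_i=\beta_i/\|\beta_i\|$ and $\gamma_i=\mu(b_i)/(M\|\beta_i\|)$. Then (1) is an average of independent terms with mean $\Phi(u)$. By (8) and Lemma 4.9,
$$\mathbb E_\beta\|f-\Phi\|_\nu^2\le\frac{K\Lambda^K\,\mathbb E_\nu\|u\|^2}M\le\frac{K\Lambda^K\nu^{-2d^2}}M .$$
For $M\ge\nu^{-2d^2-1}$ this tends to zero, and Markov's inequality gives the claim.

**Part V. Free hidden weights.** Put $u_0=(V,C,0)$ and use paired neurons:
$$f=\frac1M\sum_{i=1}^M\mu(b_i)\big[(b_i^\top u)_+-(b_i^\top u_0)_+\big].$$
This is a shallow model of width $2M$. Its mean is $\Phi(u)$, because $\Phi(u_0)=0$. Each bracket is now at most $\|x\|$ in modulus, so
$$\mathbb E_b\|f-\Phi\|_\nu^2\le\frac{K\Lambda^K\,\mathbb E_\nu\operatorname{tr}\Sigma}M\le\frac{K\Lambda^{K+3}}M .$$
Take $M$ to be a sufficiently large power of $\Lambda$, and fix a realization of the $b_i$ that attains this bound. ∎
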